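# How Narrow Can a Horn-Chain-Formula Be? An Inverse Ackermann Trade-off Between Width and Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Formulas with a prescribed number of models are a basic tool in the testing of samplers. The Horn-sampler-tester Flash of Banerjee et al. (2023) uses Horn-chain-formulas, which realize an $m$-digit binary number $k$ as a model count on $m$ variables. Their clauses can contain up to $m$ literals. We determine the cost of narrowing them, in the setting where every variable counts and none is projected away.

Let $\lambda_3=\log^*$, $\lambda_4=\log^{**},\dots$ be the inverse Ackermann hierarchy. For every width $w\ge3$ and every $m$-digit $k$, we construct a Horn formula of width at most $w$ with exactly $k$ models on at most $m+\lambda_w(m)+9$ variables. Conversely, every CNF of width at most $w$ needs at least $m+\lambda_w(m)-7$ variables for $k=2^m-1$, and for all but a $2^{-65536}$ fraction of the $m$-digit numbers.

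It follows that with one spare variable the optimal worst-case width is $\alpha(m)\pm O(1)$, where $\alpha$ is the inverse Ackermann function. It also follows that, for $w\ge3$, the number of independent sets of an $n$-vertex hypergraph of rank at most $w$ takes $\Theta(2^{n-\lambda_w(n)})$ distinct values. This answers a question of Kovács and Nagy (2025) for these ranks, up to an absolute constant factor.

## 1 INTRODUCTION

A grey-box tester examines a sampler by rewriting the input formula and observing the samples returned on the new one. The rewriting has to stay within the class of formulas that the sampler accepts. Banerjee et al. (2023) achieved this for Horn formulas with their tester Flash.

The rewriting routine of Flash, HornKernel, has two parts. The first restricts the formula to at most three witnesses, using clauses with at most two literals. The second multiplies the number of witnesses by attaching *Horn-chain-formulas* (their Lemmas 2.8 and A.6). Such a formula has $m$ variables and a prescribed number $k<2^m$ of models.

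For an odd $k>1$ with $m$ binary digits, the number of variables is optimal. The width, however, can be large: the last clause has one literal for each digit 1 of $k$. These are the only wide clauses that HornKernel introduces. Natural Horn inputs are often narrow. For instance, the rule "if node $u$ is reached and link $uv$ works, then node $v$ is reached" has three literals. A sampler built for such inputs would again be handed formulas outside its class.

The usual way to shorten clauses is to name subformulas by new variables. This adds a linear number of variables, and the definitions of disjunctions are not Horn. So we ask: *how many variables does a Horn formula of width $w$ need in order to have exactly $k$ models?*

We answer this up to an absolute additive constant, for all $w\ge3$ at once, both for the worst $k$ and for typical $k$. The answer is $m+\lambda_w(m)$. Thus width three costs $\log^*m$ extra variables, width four costs $\log^{**}m$, and each further literal moves one level up the inverse Ackermann hierarchy.

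Our construction uses only negative literals, so it can replace the Horn-chain-formula inside HornKernel. Our lower bound holds for all CNF formulas, so dropping the Horn restriction saves at most 16 variables in the worst case. It rests on a structural fact: if a narrow CNF is satisfied by a large fraction of its assignments, then a long run of zeros occurs early in the binary expansion of its model count.

**Organization of the Paper:** Section 2 gives definitions and discusses earlier work. Section 3 describes the construction and states the two bounds. Section 4 presents three consequences. Complete proofs are in Appendices A–D.

## 2 PRELIMINARIES

Logarithms are to base 2, and $f^{(i)}$ is the $i$-fold iterate of $f$. We write $\mathrm{len}(k)$ for the number of binary digits of $k\ge1$, and call $k$ an $m$-digit number if $\mathrm{len}(k)=m$.

A clause is a set of literals on distinct variables, read as a disjunction. Its *width* is its size. A formula $\varphi$ is a conjunction of clauses over a declared set of $n$ variables, not all of which need occur. Its width is that of its widest clause. We write $\#\varphi$ for its number of models and $p(\varphi)=\#\varphi/2^n$ for its *density*.

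**Definition 2.1** (Negative formula). A formula is *negative* if all its literals are negative.

If $\psi$ is negative and $l$ is a literal on another variable, then both $l\to\psi$ and $\neg l\to\psi$ are Horn. This is the property that HornKernel needs. The models of a negative formula of width at most $w$ are the independent sets of a hypergraph of rank at most $w$, with one-element edges allowed.

**Definition 2.2** (Variable cost). For $k\ge1$, let $v_w(k)$ be the least number of variables of a formula of width at most $w$ with exactly $k$ models. Let $v_w^-(k)$ be the same minimum over negative formulas.

The corresponding minimum over Horn formulas lies between $v_w(k)$ and $v_w^-(k)$.

**Definition 2.3** (Ackermann hierarchy). For integers $x\ge0$ and $w\ge2$, put
$$A_2(x)=2^x,\qquad A_{w+1}(0)=1,\qquad A_{w+1}(x+1)=A_w(A_{w+1}(x)).$$
Define
$$\lambda_w(m)=\min\{x\ge0:A_w(x)\ge m\},\qquad \alpha(m)=\min\{w\ge2:A_w(3)\ge m\}.$$

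In particular, $A_3$ is the tower function and $\lambda_3=\log^*$.

**Related works:** Chain formulas come from Chakraborty et al. (2015), and their negative version from Banerjee et al. (2023). Chandran et al. (2025) study the least number of terms or clauses for a given count, with no limit on the width. They prove an upper bound of $O(\sqrt{\log k}\log\log k)$ and a worst-case lower bound of $\Omega(\log\log k)$.

For bounded width, the constructions known to us concern width two. Ragnarsson and Tenner (2010) build topologies with $k$ open sets on $\frac43\lfloor\log k\rfloor+2$ points, which are Horn formulas made of binary implications. Kovács and Nagy (2025) show that the number of independent sets of an $n$-vertex graph takes $2^{n-o(n)}$ values for infinitely many $n$. They ask how many values occur for hypergraphs of bounded rank. Chan et al. (2026) study the attainable values for trees and planar graphs.

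On the lower bound side, the closest works are Akmal and Williams (2021) and Tantau (2022). Tantau shows that, for fixed width, the set of attainable densities has a gap below every positive number. This already implies that $v_w(2^m-1)-m$ is unbounded. To our knowledge, matching upper and lower bounds were not known for any $w\ge3$.

We borrow several ideas.

- Adding shifted counts, and writing digits into the exponents of a sum of powers of two, both appear in Chandran et al. (2025). They index the digits by a two-dimensional grid, where we use a hypercube.
- The choice between many disjoint clauses and a small hitting set is used by Trevisan (2004). Its sunflower form underlies the work of Akmal and Williams and of Tantau.
- Bounding a lexicographic descent by Ackermann functions is standard; see Figueira et al. (2011).

What we add is a construction and an analysis that meet. In both, one extra variable is worth one application of $A_{w-1}$. The proofs use no external theorem.

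## 3 HORN-CHAIN-FORMULAS OF BOUNDED WIDTH

### 3.1 High Level Description

**NarrowChain:** Write $k=2^n+k'$ with $0\le k'<2^n$, and cut the $n$ digits of $k'$ into blocks. Each nonzero block is realized by a formula of width $w-1$ and switched on by its own selector variable. All blocks share the same $n$ variables, so the selectors are the only extra cost.

A block that begins after $s$ digits has density below $2^{-s}$, which leaves it $s$ spare variables. By induction it can then hold about $A_{w-1}(s)$ digits. Hence about $\lambda_w(n)$ blocks suffice. We use the following cut points, with $s_0=0$:
$$
\begin{aligned}
w=3:&\quad s_i=2^i\ \ (1\le i\le13), && s_i=32\,A_3(i-10)^2\ \ (i\ge13);\\
w\ge4:&\quad s_i=i\ \ (1\le i\le10), && s_i=A_w(i-10)+9\ \ (i\ge10).
\end{aligned}\tag{1}
$$

**Algorithm 1:** NarrowChain$(k,w)$

1. If $w=2$, return a negative formula of width at most two with $k$ models. Use whichever of the constructions behind (2) and Lemma B.2 has fewer variables.
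2. Write $k=(1\,d_1\cdots d_n)_2$. Let $\psi$ be the formula on $y_1,\dots,y_n$ with no clauses.
3. For each $i\ge1$ with $s_{i-1}<n$:
   - Set $e_i\leftarrow\min(s_i,n)$ and $k_i\leftarrow(d_{s_{i-1}+1}\cdots d_{e_i})_2$. If $k_i=0$, skip this $i$.
   - Set $\psi_i\leftarrow$ NarrowChain$(k_i,w-1)$. Rename its variables, and pad it with variables forced to False, so that its variables are $y_1,\dots,y_{e_i}$.
   - Add to $\psi$ a new variable $u_i$, and the clause $\neg u_i\vee C$ for each clause $C$ of $\psi_i$.
4. Add $\neg u_i\vee\neg u_{i'}$ for every two distinct selectors, and return $\psi$.

**The obstruction:** Take a formula with $r$ spare variables. Fixing a variable that is nearly constant on the models almost doubles the density. So there are at most about $r$ such variables, and they play the role of selectors.

Once they are fixed, a branching argument shows that the remaining density lies just above a dyadic number of bounded length. This produces a run of zeros at a position controlled by $A_{w-1}$. The run can be filled only by models in which some selector takes its rare value. Each selector therefore postpones the run by one application of $A_{w-1}$.

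### 3.2 Correctness and Optimality of NarrowChain

**Theorem 3.1** (Upper bound). *For every $w\ge3$ and every $m$-digit number $k$,*
$$v_w^-(k)\le m+\lambda_w(m)+9.$$

In the next statement $r\ge-1$ holds automatically, because $2^{m+r}\ge\#\varphi\ge2^{m-1}$.

**Theorem 3.2** (Run of zeros). *Let $w\ge3$ and $j\ge0$ be integers. Let $\varphi$ be a formula of width at most $w$ on $m+r$ variables, with $\#\varphi=(c_1\cdots c_m)_2$ and $c_1=1$. If $m\ge A_w(r+j+7)$, then there is an integer $z$ such that*
$$A_w(j+4)<z\le\tfrac12A_w(r+j+7)\qquad\text{and}\qquad c_{z+1}=\dots=c_{2z}=0.$$

**Corollary 3.3** (Lower bound). *Let $w\ge3$ and $m\ge1$.*

*(i) If an $m$-digit number $k$ has no $2^{16}$ consecutive zeros, then $v_w(k)\ge m+\lambda_w(m)-7$. This includes $k=2^m-1$.*

*(ii) For each integer $j\ge0$, all but at most a $2^{-A_w(j+4)}$ fraction of the $m$-digit numbers satisfy $v_w(k)\ge m+\lambda_w(m)-7-j$.*

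For $j=0$, the exceptional fraction is at most $2^{-65536}$.

## 4 CONSEQUENCES

We first keep the number of variables of the Horn-chain-formula and minimize the width. A clause of width $w$ excludes a $2^{-w}$ fraction of all assignments. So a count below $2^m$ whose $m$-digit expansion starts with $\ell$ ones needs width at least $\ell$ on $m$ variables. An additional inverse Ackermann term always suffices.

**Theorem 4.1** (Optimal width). *There is an absolute constant $C$ for which the following hold.*

*(i) Let $1\le k<2^m$. Write $k$ with $m$ digits, allowing leading zeros, and let $\ell\ge0$ be the number of leading ones. Then some negative formula on exactly $m$ variables has $k$ models and width at most $\ell+\alpha(m)+C$. In particular, on $m+1$ variables, width $\alpha(m)+C+1$ suffices for every such $k$.*

*(ii) Let $\alpha(m)\ge6$. For $k=2^m-1$, and for a $1-o(1)$ fraction of the $m$-digit numbers $k$ as $m\to\infty$, every formula with $k$ models on at most $m+1$ variables has width at least $\alpha(m)-2$.*

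Next we turn to the question of Kovács and Nagy. Let $N_w(n)$ be the number of distinct model counts of $n$-variable formulas of width at most $w$. Let $N_w^-(n)$ be the number of distinct independent set counts of $n$-vertex hypergraphs of rank at most $w$, with one-element edges allowed.

**Theorem 4.2** (Distinct counts). *For all $w\ge3$ and $n\ge1$,*
$$2^{\,n-\lambda_w(n)-9}\le N_w^-(n)\le N_w(n)\le2^{\,n-\lambda_w(n)+9}.$$

Finally, we bound Tantau's gaps below powers of two from both sides. Let $\gamma_w(r)$ be the infimum of $2^{-r}-p(\varphi)$ over formulas of width at most $w$ with $p(\varphi)<2^{-r}$.

**Theorem 4.3** (Density gaps). *For all integers $w\ge3$ and $r\ge9$,*
$$2^{-r-A_w(r+7)}\le\gamma_w(r)\le2^{-r-A_w(r-9)}.$$

**Conclusion:** Horn-chain-formulas can be narrowed to any width $w\ge3$ at a cost of $\lambda_w(m)+O(1)$ extra variables. For worst-case and typical counts, no CNF of that width improves on this by more than a constant.

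**Limitations of our work:** The results concern the formulas that Flash builds and leave its sample complexity unchanged. The lower bounds count models over all variables and do not apply to projected counts. We do not minimize the number of clauses, which can exceed that of a Horn-chain-formula. Since $\lambda_w$ grows very slowly, the lower bounds are informative only for astronomically large $m$.

## A EXTENDED PRELIMINARY

To *pad* a formula is to add a new variable $x$ together with the clause $\neg x$. This preserves the model count, and keeps a negative formula negative.

**Lemma A.1.** *For integers $w\ge2$ and $x\ge0$:*

*(i) $A_w(x)$ is a power of two, $A_w(x)\ge2^x$, and $A_w(x+1)\ge2A_w(x)$. If $w\ge3$, then $A_w(x+1)\ge2^{A_w(x)}$.*

*(ii) $A_w(2)=4$. If $x\ge3$, then $A_{w+1}(x)\ge A_w(x+1)$.*

*(iii) If $x\ge1$, then $A_w(x)^{16}\le A_w(16x)$.*

*(iv) If $w\ge3$, then $A_w(4)\ge\max(2^{16},\,10w2^w)$.*

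*Proof.* Part (i) follows by induction on $w$, using
$$A_{w+1}(x+1)=A_w(A_{w+1}(x))\ge2^{A_{w+1}(x)}\ge2A_{w+1}(x).$$

For (ii), induction gives $A_w(1)=2$ and $A_w(2)=4$. For $x\ge3$ we have $A_{w+1}(x)\ge A_w(2^{x-1})\ge A_w(x+1)$.

Part (iii) is an equality for $w=2$. For $w\ge3$, note that $2^a\ge a^2$ whenever $a$ is a power of two. So (i) gives $A_w(x+1)\ge A_w(x)^2$, and hence $A_w(x)^{16}\le A_w(x+4)\le A_w(16x)$.

For (iv), part (ii) gives $A_w(4)\ge A_3(w+1)$. This is at least $A_3(4)=2^{16}$, and also at least $2^{2^w}\ge10w2^w$. □

## B PROOF OF CORRECTNESS OF NarrowChain

Define
$$S_w(m)=\max_{1\le k<2^m}\big(v_w^-(k)-\mathrm{len}(k)\big).$$
This is nondecreasing in $m$. The formula with no variables and no clauses has one model, so $S_w(1)=-1$. We need two lemmas.

**Lemma B.1** (Selectors). *Let $w\ge1$, and let $0=s_0<s_1<\dots<s_R$ be integers with $S_w(s_i-s_{i-1})\le s_{i-1}$ for $1\le i\le R$. Then $S_{w+1}(s_R+1)\le R-1$.*

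Taking $w=1$ and $s_i=i$ gives
$$S_2(m)\le m-2.\tag{2}$$

**Lemma B.2** (Base of the recursion). *For every $m\ge1$, $S_2(m)\le4\log^2m+64$.*

We first derive the theorem from these lemmas.

*Proof of Theorem 3.1.* We show by induction on $w\ge3$ that
$$S_w(A_w(j))\le j+9\quad\text{for all }j\ge0.\tag{3}$$
The theorem is the case $j=\lambda_w(m)$.

The cut points (1) satisfy $s_{10+j}\ge A_w(j)$. By Lemma B.1 with $R=10+j$, it is enough to check that $S_{w-1}(s_i-s_{i-1})\le s_{i-1}$ for all $i\ge1$.

**Case $w=3$.** For $i\le13$, the condition follows from (2). For $i\ge14$, put $x=A_3(i-11)\ge16$. Then $s_{i-1}=32x^2$ and $s_i=2^{2x+5}$. Lemma B.2 gives
$$S_2(s_i-s_{i-1})\le4(2x+5)^2+64\le32x^2=s_{i-1}.$$

**Case $w\ge4$.** For $i\le10$, the condition holds because $S_{w-1}(1)=-1$. For $i\ge11$, put $x=A_w(i-11)$. Then $s_{i-1}=x+9$ and $s_i-s_{i-1}\le A_{w-1}(x)$. The condition now follows from (3) for $w-1$. □

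*Proof of Lemma B.1.* Let $2^n\le k<2^{n+1}$ with $n\le s_R$, and put $e_i=\min(s_i,n)$. Cutting the binary expansion gives
$$k=2^n+\sum_{i=1}^Rk_i2^{n-e_i},\qquad0\le k_i<2^{e_i-e_{i-1}}.$$
If $k_i>0$, then $e_{i-1}=s_{i-1}$, and the hypothesis gives
$$v_w^-(k_i)\le\mathrm{len}(k_i)+s_{i-1}\le e_i.$$
After padding, we have a negative formula $\psi_i$ of width at most $w$ on $y_1,\dots,y_{e_i}$ with $k_i$ models.

Combine these formulas with selectors as in Algorithm 1. The result is negative and has width at most $w+1$. In any model, at most one selector is true. There are $2^n$ models with no true selector, and $k_i2^{n-e_i}$ models with $u_i$ true. So the formula has $k$ models, on at most $n+R=\mathrm{len}(k)+R-1$ variables. □

For Lemma B.2, say that two variables $x,y$ *conflict* if the clause $\neg x\vee\neg y$ is present. The following gadget sets $2^d$ digits with $2d$ new variables.

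**Lemma B.3.** *Let $d\ge4$, $D=2^d$ and $j\ge0$. Let $Y$ be a set of at least $j+3D$ variables, and let $\rho$ be an integer. There is a set $U$ of $2d$ new variables and a set of conflicts on $Y\cup U$, each involving a variable of $U$, with the following property. The number of models in which some variable of $U$ is true equals $2^jc$, where*
$$c\equiv\rho\pmod{2^D}\qquad\text{and}\qquad0<c\le2^{3D}.$$

*Proof.* Let $U=\{u_{i,b}:0\le i<d,\ b\in\{0,1\}\}$, and make $u_{i,0}$ conflict with $u_{i,1}$. Identify $a\in\{0,\dots,D-1\}$ with its digits, so that $a=\sum_ia_i2^i$. Given a set $\Sigma\subseteq\{0,\dots,D-1\}$, assign roles to the variables of $Y$ as follows.

- $j$ variables have no conflicts.
- For each $i$, a block of $2^i$ variables conflicts with $u_{i,0}$.
- For each $i$, one variable conflicts with both $u_{i,0}$ and $u_{i,1}$.
- For each $a\in\Sigma$, one variable conflicts with $u_{i,1-a_i}$ for every $i$.
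- Every remaining variable conflicts with all of $U$.

The first four roles use at most $j+(D-1)+d+D\le j+3D$ variables.

A nonempty conflict-free subset of $U$ corresponds to a string $\pi\in\{0,1,*\}^d$ other than $*^d$. Let $[\pi]$ be the set of its completions, and let $\mathrm{st}(\pi)$ be its number of stars. When this subset is true, the first four roles leave $j$, $\max[\pi]$, $\mathrm{st}(\pi)$ and $|\Sigma\cap[\pi]|$ variables free, respectively. All other variables of $Y$ must be false. So the count is $2^jc(\Sigma)$, where
$$c(\Sigma)=\sum_{\pi\ne*^d}2^{\max[\pi]+\mathrm{st}(\pi)+|\Sigma\cap[\pi]|}\le3^d\,2^{2D+d}\le2^{3D}.$$

Inserting a new element $a$ into $\Sigma$ doubles exactly the terms with $a\in[\pi]$. Before the insertion, the term $\pi=a$ equals $2^a$. Every other such term is divisible by $2^{a+1}$, because $\max[\pi]\ge a$ and $\mathrm{st}(\pi)\ge1$. So the insertion flips the digit of weight $2^a$ in $c(\Sigma)$ and preserves all lower digits.

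Start with $\Sigma=\emptyset$ and go through $a=0,1,\dots,D-1$. Insert $a$ whenever the digit of weight $2^a$ differs from that of $\rho\bmod2^D$. At the end, $c(\Sigma)\equiv\rho\pmod{2^D}$. □

*Proof of Lemma B.2.* The claimed bound increases with $m$, so it suffices to treat $k\ge2$ with exactly $m$ digits. Take a set $Y$ of $n=m-2$ variables. We attach several groups of new variables to $Y$, and make any two new variables from different groups conflict. The model count is then $2^n$ plus the sum of the contributions of the groups.

Start with $K=k-2^n\in[2^n,3\cdot2^n)$ and $j=0$. We maintain that $2^j$ divides $K$. While $n-j\ge64$, do the following.

1. Choose $D=2^d$ with $4D\le n-j<8D$. Then $d\ge4$.
2. Attach the group of Lemma B.3 with $\rho=K/2^j$.
3. Subtract its contribution $2^jc$ from $K$, and increase $j$ by $D$.

Each value of $D$ is used at most four times, and each use subtracts at most $2^{j+3D}\le2^{n-D}$. The total subtracted is at most $4\cdot2^n\sum_{d\ge4}2^{-2^d}<2^n$, so $K$ stays positive.

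At the end, $K<3\cdot2^n$ is a multiple of $2^j$, and $0\le n-j\le63$. Thus $K$ is a sum of at most 65 powers $2^e$ with $0\le e\le n$. For each of them, attach a one-variable group that conflicts with $n-e$ variables of $Y$. The count is now $k$, and the number of variables is at most
$$n+65+\sum_{4\le d\le\log m-2}4\cdot2d\ \le\ m+64+4\log^2m.\qquad\square$$

## C PROOF OF THE LOWER BOUND

Fix $w\ge3$. Put $b=w2^{w+1}$ and $B=5b$. The main lemma handles formulas in which no variable is nearly constant.

**Lemma C.1.** *Let $t\ge B$ be an integer, and let $\varphi$ have width at most $w$ and at least one variable. Suppose that $p(\varphi\wedge\neg l)\ge2^{-t}$ for every literal $l$ over its variables. Then there are integers $a$ and $s$ with*
$$t^4\le s\le A_{w-1}(t^8)\qquad\text{and}\qquad0\le p(\varphi)-a2^{-s}\le2^{-3s}.$$

### C.1 From the Lemma to the Run of Zeros

*Proof of Theorem 3.2.* Let $k=\#\varphi$.

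**Scales.** Put $\tau_0=A_w(j+4)$ and $\tau_{d+1}=A_{w-1}(\tau_d^9)$. This sequence is strictly increasing. By Lemma A.1, we have $\tau_0\ge\max(2^{16},B)$ and $\tau_0^{16}\le2^{\tau_0}\le A_w(j+5)$. The same lemma gives
$$\tau_{d+1}^{16}\le A_{w-1}(16\tau_d^9)\le A_{w-1}(\tau_d^{16}).$$
By induction on $d$,
$$\tau_d\le\tau_d^{16}\le A_w(j+5+d).\tag{4}$$

**Fixing literals.** Let $\varphi_0=\varphi$. For $i=0,\dots,r+1$, choose a literal that is false in the fewest models of $\varphi_i$. Make it true and remove its variable, obtaining $\varphi_{i+1}$. Then $\varphi_i$ has $m+r-i$ variables and width at most $w$. Put
$$\sigma_i=(k-\#\varphi_i)/2^m.$$
We have $\sigma_0=0$. We also have $\sigma_{r+2}\ge1/4$, since $k\ge2^{m-1}$ and $\#\varphi_{r+2}\le2^{m-2}$. By the greedy choice, every literal of $\varphi_i$ is false in at least $2^m(\sigma_{i+1}-\sigma_i)$ of its models.

**Choosing a stage.** Let $i\in\{0,\dots,r+1\}$ be least such that $\sigma_{i+1}\ge2^{-\tau_{r+1-i}}$. Such an $i$ exists, because $i=r+1$ qualifies. Put $d=r+1-i$. By minimality, or because $\sigma_0=0$,
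$$\sigma_i<2^{-\tau_{d+1}}.\tag{5}$$
Hence $\sigma_{i+1}-\sigma_i\ge2^{-\tau_d-1}$. The formula $\varphi_i$ has $m+d-1\ge1$ variables, so each of its literals $l$ satisfies
$$p(\varphi_i\wedge\neg l)\ge2^{-\tau_d-d}\ge2^{-2\tau_d}.$$

Apply Lemma C.1 to $\varphi_i$ with $t=2\tau_d$, obtaining $a$ and $s$. Since $\tau_d^9\ge t^8+2$, Lemma A.1(i) gives
$$\tau_{d+1}\ge4A_{w-1}(t^8)\ge4s\ge2s+3.\tag{6}$$

**Reading the digits.** Put $z=s+1$. We have $k/2^m=2^{d-1}p(\varphi_i)+\sigma_i$. Using (5), (6) and $s\ge d+2$, we obtain
$$0\le\frac k{2^m}-\frac{2^da}{2^z}<2^{d-1-3s}+2^{-2s-3}\le2^{-2z}.\tag{7}$$
Moreover $z>\tau_0=A_w(j+4)$, and by (4) and (6),
$$2z\le\tau_{d+1}\le\tau_{r+2}\le A_w(r+j+7)\le m.$$
As $k/2^m=(0.c_1\cdots c_m)_2$, inequality (7) says that $c_{z+1}=\dots=c_{2z}=0$. □

For a uniformly random $m$-digit number, the digits $c_2,\dots,c_m$ are independent fair bits. So for every integer $Z\ge0$,
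$$\mathbb P\big[\,c_{z+1}=\dots=c_{2z}=0\text{ for some }z\text{ with }Z<z\le m/2\,\big]\le\sum_{z>Z}2^{-z}=2^{-Z}.\tag{8}$$

*Proof of Corollary 3.3.* Suppose that $r=v_w(k)-m\le\lambda_w(m)-8-j$. Then $A_w(r+j+7)<m$, so Theorem 3.2 gives a run of $z>A_w(j+4)\ge2^{16}$ zeros. With $j=0$ this proves (i). Part (ii) follows from (8). □

### C.2 Proof of Lemma C.1

A *stem* is a subset of a clause of $\varphi$. A *cover* is a set $G$ of stems such that every clause of $\varphi$ contains a member of $G$. Read as a formula, $G$ implies $\varphi$. Therefore
$$0\le p(\varphi)-p(G)\le\sum_{C\in G}p(\varphi\wedge\neg C).\tag{9}$$
The *size* of $G$ is the larger of its number of stems and the number of variables occurring in it. If the size is at most $s$, then $p(G)$ is a multiple of $2^{-s}$.

**Lemma C.2** (Branching). *Let $G$ be a cover, and let $C\in G$ satisfy $p(\varphi\wedge\neg C)\ge2^{-y}$. Then $|C|<w$. Moreover, $C$ can be replaced by at most $by$ stems of width $|C|+1$, giving a cover whose size is larger by at most $by$.*

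*Proof.* Since $\varphi\wedge\neg C$ is satisfiable, $C$ is not a clause of $\varphi$. So $|C|<w$, and $C'\setminus C$ is nonempty for each clause $C'\supseteq C$ of $\varphi$.

Among these sets $C'\setminus C$, choose a maximal family with pairwise disjoint variables, and let $q$ be its size. Every model of $\varphi\wedge\neg C$ satisfies all $q$ of them. By independence,
$$2^{-y}\le(1-2^{-w})^q\le2^{-q2^{-w}},$$
so $q\le2^wy$.

Let $X$ be the set of variables in the family, so that $|X|\le w2^wy$. By maximality, each set $C'\setminus C$ contains a literal over $X$. Replace $C$ by all stems $C\cup\{l\}$ with $l$ a literal over $X$. The result is a cover, with at most $2|X|\le by$ new stems and at most $|X|$ new variables. □

*Proof of Lemma C.1.* If $\varphi$ has no clauses, take $s=t^4$ and $a=2^s$. Otherwise, start from the cover consisting of the empty stem.

**First phase.** The hypothesis gives $p(\varphi)\ge2^{-t}$, so we can branch on the empty stem with $y=t$. This creates at most $bt$ stems of width one. The hypothesis lets us branch on each of them with $y=t$ as well. All stems now have width two, and the size is at most $1+bt+(bt)^2\le t^4$.

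**Second phase.** Keep a counter $s$, initially $t^4$. While some stem $C$ of the cover has $p(\varphi\wedge\neg C)\ge2^{-4s}$, branch on it with $y=4s$ and replace $s$ by $Bs$. Since $s+4bs\le Bs$, the counter always bounds the size of the cover.

If the process stops, then $p(G)=a2^{-s}$ for an integer $a$, and the error in (9) is at most $s2^{-4s}\le2^{-3s}$. It remains to bound the counter, which also proves termination.

**Bounding the counter.** Define increasing functions
$$h_0(s)=Bs,\qquad h_{i+1}(s)=h_i^{(s+1)}(s).$$
An *$i$-run* is a finite, possibly empty, sequence of consecutive steps that branch only on stems of width at least $w-i$. We claim that an $i$-run taking the counter from $s$ to $s'$ satisfies $Bs'\le h_i(s)$.

A $0$-run is empty by Lemma C.2, so the claim holds for $i=0$. During an $(i+1)$-run, no stem of width $w-i-1$ is created. There are at most $s$ such stems at the start, so at most $s$ steps branch on them. These steps divide the run into at most $s+1$ pieces, each of which is an $i$-run. By induction, a piece followed by one multiplication by $B$ takes a counter value $x$ to at most $h_i(x)$. Hence $Bs'\le h_i^{(s+1)}(s)$, which proves the claim.

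All stems in the second phase have width at least two. So every initial part of that phase is a $(w-2)$-run, and the counter never exceeds $h_{w-2}(t^4)$.

Finally, we show that
$$h_i(s)^2\le A_{i+1}(s^2)\qquad(i\ge1,\ s\ge B).\tag{10}$$
For $i=1$, since $s\ge B\ge240$,
$$h_1(s)^2=(B^{s+1}s)^2\le s^{2s+4}\le2^{s^2}.$$
If (10) holds for $i$, then iterating it and using $s^2\le A_{i+2}(s)$ gives
$$h_{i+1}(s)^2\le A_{i+1}^{(s+1)}(s^2)\le A_{i+2}(2s+1)\le A_{i+2}(s^2).$$
Taking $i=w-2$ in (10) bounds the counter by $A_{w-1}(t^8)$. □

## D PROOFS OF THE CONSEQUENCES

### D.1 Optimal Width

*Proof of Theorem 4.1.* **(i)** Put $w=\max(3,\alpha(m))$, so that $\lambda_w(m)\le3$. Theorem 3.1 and padding give the following fact.

(∗) If $n\le m$ and $1\le k'<2^{n-12}$, then some negative formula of width at most $w$ on exactly $n$ variables has $k'$ models.

Put $R=2^{13}$ and $h=4R$. Any nonempty down-closed family of subsets of $n$ variables is the model set of a negative formula of width at most $n$: take the clause $\bigvee_{x\in T}\neg x$ for each nonmember $T$.

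**Case $\ell=0$.** Here $k<2^{m-1}$. If $m\le h+12$, use any down-closed family of size $k$. If $k<2^{m-12}$, use (∗). Otherwise write
$$k=K2^{m-h}+\rho,\qquad1\le K<2^{h-1},\quad0\le\rho<2^{m-h}.$$
List the subsets of the first $h$ variables in order of nondecreasing size, and let $\Delta$ consist of the first $K$ of them. This family is down-closed.

We claim that $\Delta$ has at least $R$ minimal nonmembers. Let $j$ be the size of the first omitted set, so that $1\le j\le h/2$. Every omitted $j$-set is a minimal nonmember, so we may suppose that fewer than $R$ of them are omitted. Then all but at most $Rh$ of the $(j+1)$-sets are minimal nonmembers. Since $\binom h{j+1}\ge\binom h2\ge R(h+1)$, the claim follows.

Write $\rho=\rho_1+\dots+\rho_q$ with $0\le q\le R$ and $1\le\rho_i\le2^{m-h-13}$. By (∗), there is a negative formula $\psi_i$ of width at most $w$ on the last $m-h$ variables with $\rho_i$ models. Choose distinct minimal nonmembers $T_1,\dots,T_q$ of $\Delta$. The family $\Delta'=\Delta\cup\{T_1,\dots,T_q\}$ is down-closed, and each $T_i$ is maximal in it.

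Take the clauses defining $\Delta'$. For each $i$ and each clause $C'$ of $\psi_i$, add the clause $C'\vee\bigvee_{x\in T_i}\neg x$. Each member of $\Delta$ then has $2^{m-h}$ extensions to a model, and $T_i$ has $\rho_i$ extensions. So the count is $k$, and the width is at most $h+w$.

**Case $\ell>0$.** If $\ell=m$, a single clause of width $m$ suffices. Otherwise $k=2^m-2^{m-\ell}+k'$ with $0\le k'<2^{m-\ell-1}$. Realize $k'$ on the last $m-\ell$ variables by the first case, or by the empty clause if $k'=0$. Then add $\neg x_1\vee\dots\vee\neg x_\ell$ to each clause. The resulting formula has $k$ models.

This proves the bound with $C=h+12$. On $m+1$ variables we have $\ell=0$ and $\alpha(m+1)\le\alpha(m)+1$, which gives the last assertion of (i).

**(ii)** Put $w=\alpha(m)-3\ge3$. Then
$$m>A_{w+2}(3)=A_{w+1}(4)=A_w(A_{w+1}(3))\ge A_w(8),$$
so $\lambda_w(m)\ge9$. Corollary 3.3 gives $v_w(k)\ge m+2$ for $k=2^m-1$, and for all but a $2^{-A_w(4)}$ fraction of the $m$-digit numbers. This fraction tends to zero as $m\to\infty$. □

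### D.2 Distinct Counts

*Proof of Theorem 4.2.* Write $\lambda=\lambda_w(n)$. By Theorem 3.1 and padding, every positive integer below $2^{n-\lambda-9}$ is the count of a negative formula of width at most $w$ on $n$ variables. So is $2^n$. This proves the lower bound.

For the upper bound, at most $2^{n-\lambda+8}$ counts lie below $2^{n-\lambda+8}$. Every other count has $m=n-r$ digits with $-1\le r\le\lambda-9$. For such an $r$, put $j=\lambda-9-r\ge0$.

We have $n>A_w(\lambda-1)\ge2A_w(\lambda-2)$ and $r\le A_w(\lambda-2)$. Therefore
$$m\ge A_w(\lambda-2)=A_w(r+j+7).$$
By Theorem 3.2 and (8), the number of attainable $m$-digit counts is at most
$$2^{m-1-A_w(j+4)}=2^{n-\lambda+8}\cdot2^{\,j-A_w(j+4)}.$$
Since $A_w(j+4)\ge2^{j+4}$, the sum over $j\ge0$ is at most $2^{n-\lambda+8}$. The total is at most $2^{n-\lambda+9}$. □

### D.3 Density Gaps

*Proof of Theorem 4.3.* For the upper bound, let $m=A_w(r-9)$. Theorem 3.1 and padding realize the count $2^m-1$ on $m+r$ variables. The density of this formula is $2^{-r}-2^{-r-m}$.

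For the lower bound, let $M=A_w(r+7)$. Suppose that a formula $\varphi$ of width at most $w$ on $m+r$ variables satisfies
$$2^{-r}(1-2^{-M})\le p(\varphi)<2^{-r}.$$
Then $\#\varphi$ is a positive integer in $[2^m-2^{m-M},2^m)$. Hence $m\ge M$, the count has $m$ digits, and its first $M$ digits are all ones. This contradicts Theorem 3.2 with $j=0$. □
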